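# The Price of Policy Constraints in Offline Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Most practical offline reinforcement learning methods limit extrapolation error by keeping the policy close to the behavior policy at each state. Their guarantees typically require the data to cover every policy the algorithm may produce, whereas pessimistic methods need coverage of the comparator alone. We determine what policy constraints can achieve under this weaker assumption. For discount $\gamma$, $n$ transitions and single-policy concentrability $C$, their minimax suboptimality is
$$\Theta\!\left(C\,\frac{\exp\big(-\sqrt{2\log(1/\gamma)\log n}\,\big)}{\sqrt{\log n}}\right).$$
The lower bound holds in small tabular MDPs for every algorithm that ignores how often states occur, including the tabular forms of STR, AWAC, TD3+BC, IQL and CQL. The upper bound uses a per-state $\chi^2$ penalty and ordinary least squares, and it extends to general function approximation. Policy constraints can therefore replace pessimism, at a quasi-polynomial and unavoidable cost in samples. We also show that thresholded support constraints need quadratically more samples than the $\chi^2$ penalty, and that exponential advantage weights need exponentially many.

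## 1 Introduction

Offline reinforcement learning (RL) learns a policy from logged data. A critic fitted to these data is reliable only where they are plentiful, and maximizing it can lead the policy to its errors (Fujimoto et al., 2019a).

The usual remedy is a policy constraint, which compares $\pi(\cdot|s)$ with the behavior policy $\beta(\cdot|s)$ at each state. Advantage-weighted cloning does this through a KL divergence (Peng et al., 2019; Nair et al., 2020). Mao et al. (2023) argue that staying in the support of $\beta$ is usually enough, and they propose Supported Trust Region optimization (STR) to find the best such policy. Their finite-sample analysis, like that of Kumar et al. (2019), assumes that the data cover the state-action distributions of the learned policies. This is the property that the constraint was meant to secure.

Pessimistic methods avoid that assumption. They compete with any policy that the data cover, at the rate $n^{-1/2}$ (Rashidinejad et al., 2021; Xie et al., 2021). In contextual bandits a $\chi^2$ constraint does the same (Huang et al., 2025). In MDPs, particular constraints are known to fail on particular examples (Y. Liu et al., 2020). This leaves a basic question: *can any policy constraint replace pessimism, and which one is best?*

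We answer both parts. Our starting point is that tabular policy constraint methods are unchanged when the states of the dataset are reweighted. We call such methods *count-free* and find their minimax rate up to constant factors. Reaching accuracy $\varepsilon$ takes
$$n=\exp\!\left((1+o(1))\,\frac{\log^2(1/\varepsilon)}{2\log(1/\gamma)}\right)$$
samples. No choice of divergence, threshold or trust region makes this polynomial, even for a fixed discount.

The rate is attained by a $\chi^2$ penalty, which amounts to behavior cloning with rectified linear weights. To our knowledge, this is the first guarantee under single-policy concentrability in stochastic MDPs for a per-state constraint with a plain least-squares critic. We also find the exact rate of thresholded support constraints. They improve on exponential weights, in line with the view of Mao et al. (2023), but they are not optimal. Table 1 collects the results.

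## 2 Preliminaries

**RL.** We consider a finite MDP $(\mathcal S,\mathcal A,P,R,\gamma,d_0)$ with rewards in $[0,1]$ and $\gamma\in(0,1)$. Put
$$H=\frac1{1-\gamma},\qquad \ell=\log\frac1\gamma .$$
The return of $\pi$ is $\eta(\pi)=\mathbb E_\pi\sum_t\gamma^tr_t\in[0,H]$. Its normalized discounted state and state-action occupancies are $d^\pi$ and $\rho^\pi$. We write $\pi^*$ for a stationary optimal policy.

**Offline RL.** The dataset $\mathcal D$ consists of $n$ independent transitions $(s,a,R(s,a),s')$ with $(s,a)\sim\rho^\beta$. The empirical MDP records the observed pairs, their rewards and their transition frequencies $\hat P$. The empirical action frequencies are $\hat\beta$. The *single-policy concentrability* of a stationary policy $\pi$ is
$$C^\pi=\max_{s,a}\rho^\pi(s,a)/\rho^\beta(s,a).$$
Let $\mathfrak M_n(C)$ be the set of instances with $|\mathcal S||\mathcal A|\le e^{\sqrt{\log n}}$ in which some optimal policy has $C^{\pi^*}\le C$.

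**The rate.** For $N>1$, define
$$\Lambda(N)=\frac{e^{-z}}{z},\qquad z=\sqrt{2\ell\log N}.$$
This function decays more slowly than every power of $1/N$ and faster than every power of $1/\log N$. Since $\sqrt{1-x}\ge1-x$ on $[0,1]$, every fixed $c$ satisfies
$$\Lambda\big(Ne^{-c\sqrt{\log N}}\big)=O(\Lambda(N)).\tag{1}$$
Unless stated otherwise, asymptotic notation treats $\gamma$ as fixed. All proofs are in Appendix B.

## 3 A Unified Framework for Policy Constraint Methods

**Table 1.** Worst-case expected suboptimality on $\mathfrak M_n(C)$ with the best hyperparameters, for fixed $C\ge2$, $\gamma$ and $|\mathcal A|\ge 2$.

| Method | Examples | Suboptimality |
|---|---|---|
| Exact support | limit of STR | $\Omega(1)$ |
| Exponential weights | AWAC, STR stopped early | $\Omega(1/\log n)$ |
| Thresholded support | discrete BCQ | $\Theta\big(e^{-\sqrt{\ell\log n}}\big)$ |
| $\chi^2$ penalty | Section 4 | $\Theta\big(e^{-\sqrt{2\ell\log n}}/\sqrt{\log n}\big)$ |
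| **Best count-free method** | | $\Theta\big(e^{-\sqrt{2\ell\log n}}/\sqrt{\log n}\big)$ |
| Count-based pessimism | Li et al. (2024) | $n^{-1/2+o(1)}$ |

Suppose that each state has its own parameters $\theta_s$ and that Bellman targets are held fixed during each update. The actor and critic losses of a policy constraint method then take the form
$$\sum_s n(s)\,L_s(\theta_s),$$
where $n(s)$ is the number of samples at $s$. Given the targets, $L_s$ involves the data only through the rewards and conditional frequencies at $s$. The minimizer does not depend on the positive weights $n(s)$. This is the invariance that Mao et al. (2023) use to drop the partition function from their objective.

**Definition 3.1 (Count-free algorithm).** An algorithm is *count-free* if it uses the data only through:

1. the empirical MDP;
2. the frequencies $\hat\beta$, in floating point;
3. hyperparameters computed from the data by any rule that is unaffected by renaming the states, or the actions at a state.

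It may know $\beta$, $\gamma$ and $C$, use randomness, and return a history-dependent policy. It is not given $d_0$.

Floating point is needed because exact fractions can reveal counts. We use only one property of it: for a fixed $\kappa\in(0,1/4]$, a number within relative distance $\kappa$ of a power of two is rounded to that power. Item 3 allows dependence on $n$, Lagrange multipliers tuned to a dataset average, and normalization by the average $Q$-value.

With exact minimization, the definition covers the tabular forms of BCQ (Fujimoto et al., 2019a,b), BEAR (Kumar et al., 2019), AWAC, TD3+BC (Fujimoto & Gu, 2021), IQL (Kostrikov et al., 2022) and STR. It also covers CQL with frozen targets (Kumar et al., 2020). It excludes count-based bonuses, SPIBB (Laroche et al., 2019) and occupancy regularization (Zhan et al., 2022).

**Theorem 3.2 (Limit of policy constraints).** Fix $\kappa$ and any count-free algorithm.

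(a) There is $c=c(\gamma,\kappa)>0$ such that, for every $C\ge2$ and $n\ge n_0(\gamma,\kappa,C)$, some instance with $O(\sqrt{\log n})$ states, two actions and $C^{\pi^*}\le C$ has
$$\mathbb E[\eta(\pi^*)-\eta(\hat\pi)]\ge c\,C\,\Lambda(n).$$

(b) There is $c=c(\kappa)>0$ such that, for $H\ge H_0(\kappa)$ and $H^3\le n\le2^H$, some instance with $O(H)$ states, two actions and $C^{\pi^*}\le2$ has
$$\mathbb E[\eta(\pi^*)-\eta(\hat\pi)]\ge c/\log^2H.$$

The obstruction comes from stitching. The optimal policy reaches depth $t$ of a path with discounted weight $\gamma^t$. If other trajectories visit the state there often, the action it needs is covered even when its behavior probability is of order $\gamma^t$.

Now add a decoy path with the same action probabilities and very little other traffic. Its end at depth $h$ is seen about once when $n\approx\gamma^{-h^2/2}$. One lucky sample makes the two paths look identical, and choosing the decoy costs about $\gamma^h=e^{-\sqrt{2\ell\log n}}$.

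## 4 An Optimal Policy Constraint without Pessimism

We now show that a per-state penalty matches this bound. Fix $\lambda>0$ and an *anchor* policy $b$, which is $\beta$ or an estimate of it. Let $\chi^2(p\|b)=\sum_ap(a)^2/b(a)-1$, taken to be infinite if $p$ leaves the support of $b$. For $f:\mathcal S\times\mathcal A\to[0,H]$, define
$$V_f(s)=\max_{p\in\Delta(\mathcal A)}\Big\{\sum_ap(a)f(s,a)-\lambda\chi^2\big(p\,\|\,b(\cdot|s)\big)\Big\},\qquad \mathcal T_\lambda f=R+\gamma PV_f .$$
Both functions take values in $[0,H]$. The maximizer is
$$\pi_f(a|s)=b(a|s)\,\frac{\big(f(s,a)-\nu(s)\big)_+}{2\lambda},\tag{2}$$
where $\nu(s)$ normalizes the distribution. This is the regularizer of sparse Q-learning (Xu et al., 2023). Our contribution is its analysis.

> **Algorithm 1 ($\chi^2$-constrained fitted Q-iteration).**
> **Input:** dataset $\mathcal D$, anchor $b$, class $\mathcal F$, parameters $\lambda$ and $K$.
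> 1. Choose any $Q_0\in\mathcal F$.
> 2. For $k=1,\dots,K$, let $Q_k\in\arg\min_{f\in\mathcal F}\sum_{\mathcal D}\big(f(s,a)-r-\gamma V_{Q_{k-1}}(s')\big)^2$.
> 3. Return $\hat\pi$, which plays $\pi_{Q_{K-t}}$ at time $t<K$ and is arbitrary afterwards.

Two facts drive the analysis. The first says that a covered policy pays little penalty, although its action ratios can be large.

**Lemma 4.1 (Covered policies are cheap).** Every stationary $\pi$ satisfies $\mathbb E_{\rho^\pi}[\pi(a|s)/\beta(a|s)]\le C^\pi$.

The second compares the *product* of action ratios, which controls distribution shift, with their *discounted sum*, which is what the policy is charged. For $u\ge0$, let
$$\psi(u)=\max_{m\in\{1,2,\dots\}}\frac{\gamma^{(m-1)/2}e^{-u/m}}{m}.$$

**Lemma 4.2 (Leaving the data is expensive).** If $x_0,\dots,x_t\ge0$ and $x_0\cdots x_t\ge e^u$, then
$$\gamma^t\le\psi(u)\sum_{k=0}^t\gamma^kx_k .$$
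Moreover, $\psi(u)\le\gamma^{-1/2}e^{-\sqrt{2\ell u}}$. If $2\ell u\ge1$, then $\psi(u)\le2\ell\gamma^{-1/2}\Lambda(e^u)$.

A trajectory that leaves the data at time $t$ can gain at most $\gamma^tH$ from critic errors. When $\lambda$ is of order $H\psi(u)$, it has already paid that amount in penalties. The critic may therefore be arbitrarily optimistic off the data, within its range.

### 4.1 Theory with a tabular $Q$

Take $b=\beta$. Let $\hat Q$ be the unique function that satisfies $\hat Q=R+\gamma\hat PV_{\hat Q}$ on observed pairs and vanishes elsewhere. It exists because $f\mapsto V_f$ is nonexpansive in the sup norm. Returning the stationary policy $\pi_{\hat Q}$ is a count-free algorithm.

**Theorem 4.3 (Minimax rate).** There are constants $c_1(\gamma,\kappa),c_2(\gamma)>0$ such that, for every $C\ge2$ and all sufficiently large $n$,
$$c_1C\Lambda(n)\le\inf_{\text{count-free}}\ \sup_{\mathfrak M_n(C)}\ \mathbb E[\eta(\pi^*)-\eta(\hat\pi)]\le c_2C\Lambda(n).$$
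The upper bound is attained by $\pi_{\hat Q}$, with $\lambda$ depending only on $n$ and $\gamma$.

### 4.2 Theory with an approximate $Q$

The general result needs small Bellman errors only under the data distribution. The anchor needs to be correct only up to a factor of two, so we measure its error by
$$\xi(b)=\mathbb E_{s\sim d^\beta}\Big[\sum_{a:\,b>2\beta}b(a|s)+\sum_{a:\,\beta>2b}\beta(a|s)\Big].$$
This is at most $12\,\mathbb E_{d^\beta}\sum_a(\sqrt b-\sqrt\beta)^2$, a multiple of the Hellinger error that maximum likelihood controls.

**Theorem 4.4 (Competing with every covered policy).** Let $u\ge0$, $\lambda\ge2H\psi(u)$, $\gamma^K\le\lambda$ and $\delta\le\lambda^2e^{-u}/H^3$. Suppose that $Q_0,\dots,Q_K$ take values in $[0,H]$ and
$$\xi(b)\le\delta,\qquad\|Q_k-\mathcal T_\lambda Q_{k-1}\|^2_{2,\rho^\beta}\le H^2\delta\quad(1\le k\le K).$$
Then the policy $\hat\pi$ in step 3 of Algorithm 1 satisfies
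$$\eta(\pi)-\eta(\hat\pi)\le12\,C^\pi H\lambda\qquad\text{for every stationary }\pi .$$
For $N\ge N_0(\gamma)$, one may take $\delta=1/N$ and $\lambda=8H\ell\gamma^{-7}\Lambda(N)$.

No coverage of the learned policies is assumed. If a single function $Q$ has a small Bellman residual, taking $Q_k=Q$ gives the same guarantee for the stationary policy $\pi_Q$.

**Assumption 4.5 (Approximate completeness).** The class $\mathcal F$ is finite, its members take values in $[0,H]$, and
$$\max_{f\in\mathcal F}\min_{g\in\mathcal F}\|g-\mathcal T_\lambda f\|^2_{2,\rho^\beta}\le H^2\epsilon_c .$$

**Corollary 4.6.** Let $b$ be independent of $\mathcal D$, and let Assumption 4.5 hold. For a universal constant $c$, put
$$1/N=c\big(\log(|\mathcal F|/\zeta)/n+\epsilon_c\big)+\xi(b).$$
If $N\ge N_0(\gamma)$ and $\lambda,K$ are chosen as in Theorem 4.4, then with probability at least $1-\zeta$, Algorithm 1 satisfies
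$$\eta(\pi)-\eta(\hat\pi)\le96\,H^2\ell\gamma^{-7}\,C^\pi\Lambda(N)\qquad\text{for every stationary }\pi .$$
When $b=\beta$ and $\epsilon_c=0$, the choice $\lambda=\varepsilon/(12CH)$ with $\gamma^K\le\lambda$ gives error at most $\varepsilon\le H$ against all policies with $C^\pi\le C$, using
$$n=O\!\left(\frac{C^2H^5\log(|\mathcal F|/\zeta)}{\varepsilon^2}\,\exp\!\Big(\frac1{2\ell}\log^2\frac{24CH^2}{\sqrt\gamma\,\varepsilon}\Big)\right)$$
samples, with a universal implied constant.

## 5 Comparison with Existing Constraints

**Support constraints.** For $\sigma\in(0,1]$, allow the actions with $\beta(a|s)\ge\sigma\max_{a'}\beta(a'|s)$, as in discrete BCQ. Let $\hat\pi_\sigma$ be optimal among allowed policies in the empirical MDP, with unobserved pairs valued at zero.

**Theorem 5.1 (Exact rate of thresholded support).** Put $y=\sqrt{\ell\log n}$ and fix $|\mathcal A|\ge2$. With $\sigma=e^{-y}$, the expected suboptimality of $\hat\pi_\sigma$ on $\mathfrak M_n(C)$ is $O(Ce^{-y})$. Conversely, for large $n$ there is an instance in $\mathfrak M_n(2)$ on which, with probability at least $1/6$, every $\hat\pi_\sigma$ has suboptimality $\Omega(e^{-y})$.

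A threshold thus needs $\log n\sim\log^2(1/\varepsilon)/\ell$, even when tuned in hindsight. If the $\chi^2$ penalty needs $n$ samples, the threshold needs $n^{2+o(1)}$. The threshold lets a policy take many barely allowed actions in a row at no cost, while the penalty charges for each one.

**Exponential weights.** The next result adapts a phenomenon known for bandits (Rashidinejad et al., 2021; Huang et al., 2025) and completes Table 1.

**Proposition 5.2.** For large $n$ there is an instance in $\mathfrak M_n(2)$ on which the following holds with probability at least $1/6$. The empirical action values $\hat Q^\pi=\hat Q$ do not depend on $\pi$. Every policy proportional to $\beta\exp(\alpha\hat Q)$ with $\alpha\ge0$ has suboptimality $\Omega(1/\log n)$. The limit $\alpha\to\infty$ has suboptimality at least $\gamma/24$.

On this instance, AWAC and every iterate of the penalty form of STR belong to this family. The limit is the optimal support-constrained policy of the empirical MDP.

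## 6 Conclusion

Constraining actions alone is enough to compete with every covered policy. The cost is quasi-polynomial in $1/\varepsilon$ and exponential in the horizon, and the $\chi^2$ penalty attains the optimal rate in $n$. Any polynomial guarantee must use information about how often states occur.

Our upper bounds require data from the occupancy of $\beta$, and we have not matched the dependence of the constants on $\gamma$. The lower bound concerns exact minimizers of the usual losses. Early-stopped gradient descent and shared parameters can use state frequencies implicitly, so the bound does not apply to them.

## References

- Agarwal, A., Jiang, N., Kakade, S., and Sun, W. *Reinforcement Learning: Theory and Algorithms.* 2019.
- Fujimoto, S., Meger, D., and Precup, D. Off-policy deep reinforcement learning without exploration. ICML, 2019a.
- Fujimoto, S., Conti, E., Ghavamzadeh, M., and Pineau, J. Benchmarking batch deep reinforcement learning algorithms. arXiv, 2019b.
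- Fujimoto, S. and Gu, S. A minimalist approach to offline reinforcement learning. NeurIPS, 2021.
- Hu, Y. and Wager, S. Off-policy evaluation in partially observed Markov decision processes under sequential ignorability. *Annals of Statistics*, 2023.
- Huang, A., Zhan, W., Xie, T., Lee, J., Sun, W., Krishnamurthy, A., and Foster, D. Correcting the mythos of KL-regularization. ICLR, 2025.
- Ionides, E. Truncated importance sampling. *Journal of Computational and Graphical Statistics*, 2008.
- Kostrikov, I., Nair, A., and Levine, S. Offline reinforcement learning with implicit Q-learning. ICLR, 2022.
- Kumar, A., Fu, J., Soh, M., Tucker, G., and Levine, S. Stabilizing off-policy Q-learning via bootstrapping error reduction. NeurIPS, 2019.
- Kumar, A., Zhou, A., Tucker, G., and Levine, S. Conservative Q-learning for offline reinforcement learning. NeurIPS, 2020.
- Laroche, R., Trichelair, P., and Tachet des Combes, R. Safe policy improvement with baseline bootstrapping. ICML, 2019.
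- Li, G., Shi, L., Chen, Y., Chi, Y., and Wei, Y. Settling the sample complexity of model-based offline reinforcement learning. *Annals of Statistics*, 2024.
- Liu, A. Offline KL-regularized reinforcement learning with stochastic transitions. arXiv:2611.17603, 2026.
- Liu, H., Snyder, B., and Wei, C.-Y. On the complexity of offline reinforcement learning with $Q^\star$-approximation and partial coverage. arXiv:2602.12107, 2026.
- Liu, Y., Swaminathan, A., Agarwal, A., and Brunskill, E. Provably good batch off-policy reinforcement learning without great exploration. NeurIPS, 2020.
- Mao, Y., Zhang, H., Chen, C., Xu, Y., and Ji, X. Supported trust region optimization for offline reinforcement learning. ICML, 2023.
- Nair, A., Gupta, A., Dalal, M., and Levine, S. AWAC: Accelerating online reinforcement learning with offline datasets. arXiv, 2020.
- Peng, X. B., Kumar, A., Zhang, G., and Levine, S. Advantage-weighted regression. arXiv, 2019.
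- Rashidinejad, P., Zhu, B., Ma, C., Jiao, J., and Russell, S. Bridging offline reinforcement learning and imitation learning: A tale of pessimism. NeurIPS, 2021.
- Scherrer, B. and Lesner, B. On the use of non-stationary policies for stationary infinite-horizon Markov decision processes. NeurIPS, 2012.
- Xie, T., Cheng, C.-A., Jiang, N., Mineiro, P., and Agarwal, A. Bellman-consistent pessimism for offline reinforcement learning. NeurIPS, 2021.
- Xu, H., et al. Offline RL with no OOD actions: In-sample learning via implicit value regularization. ICLR, 2023.
- Zhan, W., Huang, B., Huang, A., Jiang, N., and Lee, J. Offline reinforcement learning with realizability and single-policy concentrability. COLT, 2022.

## Appendix A. Related Works

**Limits of policy constraints.** The closest negative result is that of Y. Liu et al. (2020). They use a rare-transition MDP and a combination lock to show that constraints on action probabilities can fail, and they constrain the joint density instead. Our construction builds on such locks. It applies to all count-free algorithms and has a matching upper bound. A. Liu (2026) shows, for the KL-regularized objective, that data from the reference policy can lose state coverage and thereby cost samples.

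**Pessimism.** Count-based pessimism attains suboptimality $\tilde O(\sqrt{H^3|\mathcal S|C/n})$ in tabular MDPs (Li et al., 2024). Xie et al. (2021) treat general function classes through confidence sets. H. Liu et al. (2026) develop a confidence-set theory that includes regularized MDPs. They also show that completeness for the unregularized optimality operator is insufficient under partial coverage. Assumption 4.5 concerns the penalized operator instead.

**$\chi^2$ regularization.** The per-state penalty appears in the analysis of CQL (Kumar et al., 2020) and in sparse Q-learning (Xu et al., 2023). The closest positive result is that of Huang et al. (2025), from whom we take the idea that a $\chi^2$ penalty can absorb estimation error. In a contextual bandit the policy cannot change the state distribution, and Lemma 4.2 supplies the missing control of that change. Zhan et al. (2022) regularize the occupancy ratio itself, which requires a model of that ratio.

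**Techniques.** Truncation of likelihood ratios is classical (Ionides, 2008). Hu & Wager (2023) balance products of bounded ratios against geometric forgetting, as we do in the upper bound of Theorem 5.1. Playing greedy policies in reverse order follows Scherrer & Lesner (2012).

## Appendix B. Proofs

### B.1 Proofs of Lemmas 4.1 and 4.2

For Lemma 4.1, assume $C^\pi<\infty$. Then $\rho^\pi(s,a)\le C^\pi d^\beta(s)\beta(a|s)$, so
$$\mathbb E_{\rho^\pi}\frac{\pi(a|s)}{\beta(a|s)}\le C^\pi\sum_{s,a}d^\beta(s)\pi(a|s)=C^\pi .$$

For Lemma 4.2, put $m=t+1$. The AM–GM inequality gives
$$\sum_{k=0}^t\gamma^kx_k\ge m\gamma^{(m-1)/2}e^{u/m}\ge\gamma^{m-1}/\psi(u).$$
The first bound on $\psi$ follows from $\ell m/2+u/m\ge\sqrt{2\ell u}$.

For the second, let $z=\sqrt{2\ell u}\ge1$ and $w=z/(\ell m)$. The $m$-th term in the definition of $\psi$ equals
$$\ell\gamma^{-1/2}\,\frac{e^{-z}}z\cdot w\,e^{-z(w+1/w-2)/2}.$$
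Since $w+1/w-2\ge0$ and $z\ge1$, we have $we^{-z(w+1/w-2)/2}\le we^{1-w/2}\le2$. ∎

### B.2 Proof of Theorem 4.4

The claim is trivial for $\lambda\ge1$, so assume $\lambda<1$. Write
$$q_t=Q_{K-t},\qquad v_t=V_{q_t},\qquad \pi_t=\pi_{q_t},\qquad e_t=q_t-\mathcal T_\lambda q_{t+1},\qquad J=\mathbb E_{d_0}v_0 .$$
Inside expectations, these functions are evaluated at time $t$ of the trajectory. The law of $(s_t,a_t)$ under a policy $\pi$ is at most $\gamma^{-t}H\rho^\pi$. Hence, for $t<K$,
$$\gamma^t\,\mathbb E_\beta[e_t^2]\le H^3\delta\le\lambda^2e^{-u},\qquad\gamma^t\,\mathbb E_\pi[e_t^2]\le C^\pi\lambda^2.\tag{3}$$

**Step 1: $J\le\eta(\hat\pi)+6H\lambda$.** Run $\hat\pi$ and put $y_t=\pi_t(a_t|s_t)/b(a_t|s_t)$. Say that the trajectory *exits* at the first time $t<K$ at which one of the following holds:

- (E1) $\prod_{k\le t}(2y_k)>e^u$;
- (E2) $b(a_t|s_t)>2\beta(a_t|s_t)$.

Let $I_t$ indicate that no exit occurs at times $0,\dots,t$, with $I_{-1}=1$. When $I_t=1$, the likelihood ratio of the first $t+1$ actions under $\hat\pi$ and $\beta$ is at most $e^u$. So for nonnegative $g$,
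$$\mathbb E_{\hat\pi}[I_t\,g(s_t,a_t)]\le e^u\,\mathbb E_\beta\, g(s_t,a_t),\qquad\mathbb E_{\hat\pi}[I_{t-1}\,g(s_t)]\le e^u\,\mathbb E_\beta\, g(s_t).\tag{4}$$

Given the history up to $s_t$, the conditional mean of $q_t-\lambda(y_t-1)$ is $v_t$. We use $q_t\le H$ on an exit and $q_t=R+\gamma Pv_{t+1}+e_t$ otherwise. This gives
$$\mathbb E[I_{t-1}v_t]\le\mathbb E[I_t(r_t+e_t+\gamma v_{t+1})]+H\,\mathbb E[I_{t-1}-I_t]-\lambda\,\mathbb E[I_{t-1}y_t]+\lambda .$$
Multiply by $\gamma^t$ and sum over $t<K$. Since rewards are nonnegative,
$$J\le\eta(\hat\pi)+\gamma^KH+H\lambda+\sum_{t<K}\gamma^t\,\mathbb E[I_t|e_t|]+\mathbb E Z,\tag{5}$$
where
$$Z=\sum_{t<K}\gamma^t\big(H(I_{t-1}-I_t)-\lambda I_{t-1}y_t\big).$$

By Cauchy–Schwarz, (3) and (4), we have $\gamma^t\,\mathbb E[I_t|e_t|]\le\gamma^{t/2}\lambda$. These terms sum to at most $\lambda/(1-\sqrt\gamma)\le2H\lambda$.

If there is no exit, then $Z\le0$. If the exit occurs at time $\tau$ and (E1) holds there, Lemma 4.2 with $x_k=2y_k$ gives
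$$H\gamma^\tau\le2H\psi(u)\sum_{k\le\tau}\gamma^ky_k\le\lambda\sum_{k\le\tau}\gamma^ky_k,$$
so again $Z\le0$. Only exits through (E2) remain.

By (2), the ratios $\pi_t/b$ at a state differ by at most $H/(2\lambda)$, and they have mean one under $b$. Thus $\pi_t\le(1+H/(2\lambda))\,b$. Using (4) and $\xi(b)\le\delta$,
$$\mathbb E Z\le H\Big(1+\frac H{2\lambda}\Big)e^u\,H\delta\le\frac{\lambda^2}H+\frac\lambda2\le2H\lambda .$$
Substituting these bounds and $\gamma^K\le\lambda$ into (5) completes the step.

**Step 2: $J\ge\eta(\pi)-6C^\pi H\lambda$.** Assume $C=C^\pi<\infty$. At a state $s$ visited by $\pi$, let $G$ be the set of actions with $\beta\le2b$, and put $m(s)=\pi(G^c|s)$. The distribution $p=\pi\mathbf 1_G+m(s)\,b$ satisfies
$$\chi^2(p\|b)=\sum_{a\in G}\frac{\pi(a|s)^2}{b(a|s)}-(1-m(s))^2\le2\sum_a\frac{\pi(a|s)^2}{\beta(a|s)} .$$
Using $p$ in the maximum that defines $v_t$ gives
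$$v_t(s)\ge\sum_a\pi(a|s)q_t(s,a)-Hm(s)-2\lambda\sum_a\frac{\pi(a|s)^2}{\beta(a|s)} .$$
Telescoping along a trajectory of $\pi$, and using $v_K\ge0$, we obtain
$$J\ge\eta(\pi)-\gamma^KH-\sum_{t<K}\gamma^t\,\mathbb E_\pi|e_t|-H^2\,\mathbb E_{d^\pi}m-2H\lambda\,\mathbb E_{\rho^\pi}\frac\pi\beta .\tag{6}$$

The first error term is at most $H\lambda$. The second is at most $2\sqrt C H\lambda$ by (3). The third is at most $H^2C\xi(b)\le CH\lambda$. The fourth is at most $2CH\lambda$ by Lemma 4.1. Since $C\ge1$, this proves the step. The two steps together give the stated bound.

**Step 3: choice of parameters.** Let $z=\sqrt{2\ell\log N}$ and $u=\log N-3z$. For $z\ge\max(12\ell,2)$,
$$\sqrt{2\ell u}=z\sqrt{1-6\ell/z}\ge z-6\ell\ge z/2\ge1 .$$
Therefore $\Lambda(e^u)\le2\gamma^{-6}\Lambda(N)$. By Lemma 4.2, $\lambda=8H\ell\gamma^{-7}\Lambda(N)$ is at least $2H\psi(u)$.

Finally, $\lambda^2e^{-u}/H^3=\lambda^2e^{3z}/(H^3N)$. This is at least $1/N$ for large $N$, because $\lambda^2e^{3z}$ is of order $e^z/z^2$. ∎

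### B.3 Proof of Corollary 4.6

We use the standard least-squares bound (Agarwal et al., 2019, Lemma A.11). Suppose the responses and the members of a finite class $\mathcal F$ lie in $[0,H]$, and let $g^*$ be the regression function. With probability at least $1-\zeta$, the empirical minimizer $\hat g$ satisfies
$$\|\hat g-g^*\|_2^2\le c'\Big(\frac{H^2\log(|\mathcal F|/\zeta)}n+\min_{g\in\mathcal F}\|g-g^*\|_2^2\Big)$$
for a universal constant $c'$.

Apply this to the responses $r+\gamma V_f(s')$, with a union bound over $f\in\mathcal F$. The hypotheses of Theorem 4.4 then hold with $\delta=1/N$.

For the sample complexity, take $u=\log^2(24CH^2/(\sqrt\gamma\,\varepsilon))/(2\ell)$. Lemma 4.2 gives $2H\psi(u)\le\lambda$, so it suffices that $1/N\le\varepsilon^2e^{-u}/(144C^2H^5)$. ∎

### B.4 Proof of Theorem 3.2

Both parts follow from one construction.

**Lemma B.1.** There is a universal constant $c_0$ with the following property. Let $C\ge2$, let $h\ge1$ be an integer, let $0<\theta\le\min(\kappa/4,\,2h/C)$, and put $\omega=\theta\gamma^h$. Suppose that
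$$\text{(i) }\theta^h\gamma^{h^2/2}\le\frac1n,\qquad\text{(ii) }\gamma\omega^{-1/2}\ge\frac{c_0\log(2h)}{\kappa^2},\qquad\text{(iii) }\gamma n\ge c_0Hh\,\omega^{-3/2}.$$
Then every count-free algorithm has expected suboptimality at least $C\theta H\gamma^{h+2}/(192h)$ on some instance with $4h+3$ states, two actions and $C^{\pi^*}\le C$.

*Proof.* **Construction.** Let $\beta_t$ be the largest power of two not exceeding $\theta\gamma^t$. There are two absorbing states: $\top$, with reward 1, and $\bot$, with reward 0. All other rewards are zero. There is a root $o$, and each side $j\in\{\mathrm L,\mathrm R\}$ has chain states $c^j_1,\dots,c^j_h$ and feeder states $f^j_1,\dots,f^j_h$.

One side is *genuine* and the other is the *decoy*. The two choices give two instances. The transitions are as follows.

- At $o$, action $j$ leads to $c_1^j$.
- At $f_t^j$, *exit* leads to $\top$ and *enter* leads to $c_t^j$.
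- At $c_t^j$, *stop* leads to $\bot$. For $t<h$, *go* leads to $c^j_{t+1}$.
- At the genuine $c_h$, *go* leads to $\top$. At the decoy $c_h$, it leads to $\top$ or $\bot$ with equal probability.

The behavior policy plays *go* at $c_t^j$ with probability $\beta_t$, and it is uniform off the chains.

The initial distribution puts mass $p=C\theta\gamma/(8h)\le1/4$ on $o$ and mass $1/(2h)$ on each genuine feeder. It puts mass $2Hw_t/n$ on the $t$-th decoy feeder, with $w_t$ chosen next, and the remainder on $\bot$.

**Choice of $w_t$.** Each action at the $t$-th decoy feeder has expected count $w_t$. Let $m_t$ be the expected count of *go* at the decoy $c_t$. Then
$$m_t=\gamma\beta_t(m_{t-1}+w_t),\qquad m_0=np/(2H).$$
Set $w_t=\beta_h^{-3/2}$ for $t<h$.

By (i), the root contributes at most $1/8$ to $m_h$. Since $\gamma\beta_{h-1}\le2\beta_h$ and all $\beta_t\le1/2$, the first $h-1$ feeders contribute at most $4\sqrt{\beta_h}$. This is at most $3/8$ by (ii). We can therefore choose $w_h\in[1/(2\gamma\beta_h),\,1/(\gamma\beta_h)]$ so that $m_h=1$.

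By (iii), the decoy feeders have total initial mass at most $1/8$. Hence $d_0(\bot)\ge1/8$.

**Coverage.** Let $\pi^*$ choose the genuine side at $o$, always play *go* and *exit*, and act uniformly at the absorbing states. This policy is optimal. Its occupancy ratio is 2 at the root and the feeders, and it never visits the decoy chain. At the genuine $c_t$, the feeder alone gives
$$\frac{\rho^{\pi^*}(c_t,\mathrm{go})}{\rho^\beta(c_t,\mathrm{go})}\le\frac{p\gamma^t}{\gamma\beta_t/(4h)}\le C .$$
The absorbing states receive mass only from $d_0$ and from pairs with ratio at most $C$. Thus $C^{\pi^*}\le C$.

**A symmetric dataset.** Call the final decoy *go* the *critical pair*. Every other pair has expected count at least $\gamma\omega^{-1/2}$:

- On the decoy chain with $t<h$, we have $m_t\ge\gamma\beta_tw_t\ge\gamma\omega^{-1/2}$, and *stop* is more frequent.
- The final decoy *stop* and the decoy feeder pairs have expected count at least $1/(2\omega)$.
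- All remaining pairs have $\rho^\beta\ge\gamma\omega/(16Hh)$, so (iii) applies.

By (ii), Chernoff's bound and a union bound, all these counts lie within a factor $1\pm\kappa/8$ of their means with probability at least $0.99$. The critical pair appears exactly once, and leads to $\top$, with probability $\frac12(1-1/n)^{n-1}\ge1/(2e)$. The intersection $\mathcal E$ of these two events has probability at least $1/6$.

On $\mathcal E$, every pair is observed, and the empirical MDP is the same deterministic MDP in both instances. Also, $\hat\beta/\beta\in[1-\kappa/2,1+\kappa/2]$ everywhere. The frequencies therefore round to $\beta_t$ for *go*, to 1 for *stop*, and to $1/2$ elsewhere, on both sides.

**Indistinguishability.** Couple the datasets of the two instances by exchanging L and R. This preserves $\mathcal E$ and every hyperparameter allowed by Definition 3.1. On $\mathcal E$, the algorithm receives identical inputs.

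In one of the two instances, it therefore chooses the decoy at $o$ with conditional probability at least $1/2$. That choice loses at least $\gamma^{h+1}H/2$. No policy gains over $\pi^*$ from any other initial state, so the expected suboptimality is at least
$$\frac16\cdot\frac12\cdot p\cdot\frac{\gamma^{h+1}H}2=\frac{C\theta H\gamma^{h+2}}{192h}.\qquad∎$$

**Part (a).** Take $\theta=\kappa/4$, $z=\sqrt{2\ell\log n}$ and $h=\lceil z/\ell\rceil$. Condition (i) holds because $\gamma^{h^2/2}\le1/n$. The other conditions hold for large $n$, since $h=\Theta(\sqrt{\log n})$ and $\omega=e^{-\Theta(\sqrt{\log n})}$. The bound follows from $\gamma^h\ge\gamma e^{-z}$ and $h\le2z/\ell$.

**Part (b).** Take $C=2$, $h=\lceil H\rceil$ and $\theta=c'/\log^2H$, with $c'=c'(\kappa)$ small enough for (ii). For $H\ge2$ we have $\gamma\ge1/2$ and $\gamma^h\ge1/8$.

Condition (i) follows from $\theta^h\le2^{-H}$. The right side of (iii) is $O(H^2\log^3H)$, so (iii) holds for $n\ge H^3$ and large $H$. The lemma then gives a lower bound of a universal constant times $\theta$. ∎

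### B.5 Proof of Theorem 4.3

The lower bound is Theorem 3.2(a).

For the upper bound, consider a pair observed $m\ge1$ times. Its residual $|\hat Q-\mathcal T_\lambda\hat Q|$ is at most $\frac H2\|\hat P-P\|_1$, and $\mathbb E[\|\hat P-P\|_1^2\mid m]\le|\mathcal S|/m$. At an unobserved pair the residual is at most $H$. In both cases its conditional mean square is at most $H^2|\mathcal S|/(m+1)$.

For $m\sim\mathrm{Bin}(n,\rho)$ we have $\mathbb E[1/(m+1)]\le1/(n\rho)$. Therefore
$$\mathbb E\|\hat Q-\mathcal T_\lambda\hat Q\|_{2,\rho^\beta}^2\le\frac{H^2|\mathcal S|^2|\mathcal A|}n\le\frac{H^2e^{2\sqrt{\log n}}}n.\tag{7}$$

Let $N=n\Lambda(n)e^{-2\sqrt{\log n}}$, and choose $\lambda$ as in Theorem 4.4. By Markov's inequality, the squared residual exceeds $H^2/N$ with probability at most $\Lambda(n)$. Otherwise Theorem 4.4 applies with $Q_k=\hat Q$.

The expected suboptimality is thus at most $O(C\Lambda(N))+H\Lambda(n)$. Since $N=ne^{-O(\sqrt{\log n})}$, this is $O(C\Lambda(n))$ by (1). ∎

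### B.6 Proof of Theorem 5.1

**Upper bound.** Let $\hat Q$ be the constrained optimal action value in the empirical MDP, let $\hat V$ be its maximum over allowed actions, and put $J=\mathbb E_{d_0}\hat V$. The proof of (7) applies to this backup too. With probability at least $1-e^{-y}$, the squared residual is therefore at most $H^2/N$, where $N=ne^{-y-2\sqrt{\log n}}$.

Forbidden pairs have $\rho^\beta$-mass at most $|\mathcal A|\sigma$. Telescoping along $\pi^*$ as in (6) gives
$$J\ge\eta(\pi^*)-H^2C|\mathcal A|\sigma-2H^{5/2}\sqrt{C/N}.$$
Allowed actions have $\beta(a|s)\ge\sigma/|\mathcal A|$. The likelihood ratio of the first $T$ actions of $\hat\pi_\sigma$ is thus at most $(|\mathcal A|/\sigma)^T$. Telescoping over those steps gives
$$J\le\eta(\hat\pi_\sigma)+\gamma^TH+2H^{5/2}\sqrt{(|\mathcal A|/\sigma)^T/N}.$$

Take $T=\lfloor y/\ell\rfloor-k$. Since $\log n=y^2/\ell$,
$$\log\big((|\mathcal A|/\sigma)^T/N\big)\le-ky+O(y),$$
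with an implied constant independent of $k$. A sufficiently large constant $k=k(\gamma,|\mathcal A|)$ makes the right side at most $-2y$. Every error term is then $O(Ce^{-y})$, as is the contribution of the failure event.

**Lower bound.** Put $h=\lceil y/\ell\rceil$ and $q=\gamma^{-1}(8H/n)^{1/h}$. Then $q\ge e^{-y}$ and $q=e^{-\Theta(\sqrt{\log n})}$. The instance has the absorbing states $\top,\bot$ and two components.

- A feeder has initial mass $1/2$ and two equiprobable actions, leading to $\top$ and to a state $c$. The state $c$ has initial mass $\gamma q/2$. At $c$, *go* has behavior probability $q$ and leads to $\top$, while *stop* leads to $\bot$.
- A root has initial mass $1/4$ and two equiprobable actions. The *safe* action pays $\frac34\gamma^{h+1}H\le1$ and leads to $\bot$. The *risky* action enters a decoy chain of length $h$ as in Lemma B.1, without feeders, in which every *go* has behavior probability $q$.

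The remaining initial mass is on $\bot$. The optimal policy moves from the feeder to $\top$, plays *go* at $c$, and plays *safe* at the root. As in Lemma B.1, $C^{\pi^*}\le2$.

The last *go* of the chain has expected count $n(\gamma q)^h/(8H)=1$. Every other pair has expected count at least $1/(2q)$ for large $n$. With probability at least $1/6$, all pairs are observed, and the last *go* is observed once and leads to $\top$.

On this event there are two cases. If $\sigma>q/(1-q)$, then *go* is forbidden at $c$, which costs $\gamma^2qH/2$. Otherwise the whole chain is allowed and $\hat\pi_\sigma$ plays *risky*, which costs at least $\gamma^{h+1}H/16$. Both losses are $\Omega(e^{-y})$. ∎

### B.7 Proof of Proposition 5.2

Start uniformly in $\{s_1,s_2,s_3\}$. Every action leads to $\bot$ unless stated otherwise.

- At $s_1$, two equiprobable actions pay $\Delta=\gamma/\log n$ and 0.
- At $s_2$, the common action pays $3\gamma/4$. The rare action has behavior probability $3H/n$, pays 0, and leads to $s_3$ or $\bot$ with equal probability.
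- At $s_3$, two equiprobable actions both pay 1.

The behavior policy is uniform at $\bot$. The optimal policy that agrees with $\beta$ at $s_3$ and $\bot$ has $C^{\pi^*}\le2$.

The rare action has expected count 1. So with probability at least $1/6$, all pairs are observed, and the rare action is observed once and leads to $s_3$. Its empirical value is then $\gamma$, while its true value is $\gamma/2$. No empirical action value depends on the policy.

If $\alpha\ge4\gamma^{-1}\log n$, the rare action receives probability at least $1/2$, and the loss is at least $\gamma/24$. Otherwise $\alpha\Delta<4$, and the loss at $s_1$ is at least $\Delta/(3(1+e^4))$. ∎
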